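\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{problem}{Problem}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Uc}{\mathcal{U}}

\title{A Short Proof of Anytime-Valid Margin Certification\\ via a Single Sequential Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust safety filter needs a margin that covers its model error. Trakas, Mirzaeedodangeh, and Lindemann learn this margin online by running one sequential test per candidate. Their central theorem states that all candidates can be tested at the same level $\delta$ while the probability of any false certificate stays at most $\delta$, under arbitrary dependence in the data. Their proof follows a shrinking random set of candidates and splices the corresponding tests into a new supermartingale. We show that this construction can be omitted. Our proof has two steps: (1) compare each loss with the largest candidate that is insufficient at that time step, and (2) observe that any false certificate forces the ordinary test of this one binary sequence to reject. We recover the certification theorem and both deployment guarantees with the same assumptions and constants. The argument also covers all real-valued, time-varying margins at once, including margins chosen in hindsight.
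\end{abstract}

\section{Introduction}
\label{sec:intro}

Control barrier functions (CBFs) keep a system in a safe set by constraining its input~\cite{ames}. When the model is inexact, the constraint is tightened by a robustness margin~\cite{jankovic}. A good margin depends on the unknown error, so it is natural to learn it during operation. However, the margin affects the input and hence the next observation. The resulting data are in general neither independent nor stationary.

Trakas, Mirzaeedodangeh, and Lindemann~\cite{tml} address this problem with e-values. They test each margin in a finite grid and certify it once its evidence reaches $1/\delta$. Call a margin \emph{insufficient} at a given time if the next loss exceeds it with conditional probability at least $\alpha$. A certificate is \emph{false} if its margin was insufficient at every step of the test. By \cite[Thm.~1]{tml}, the probability of ever issuing a false certificate is at most $\delta$, whatever the size of the grid. The closed-loop guarantees \cite[Thms.~2 and~3]{tml} are consequences of this theorem.

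The obstacle in proving it is that the set of candidates that stay insufficient is random and is not determined at the initial time. One therefore cannot fix a worst candidate in advance. The proof in~\cite{tml} follows the largest candidate that has been insufficient \emph{so far}. Whenever this candidate changes, the proof jumps to a different evidence process, and it must show that the result is still a supermartingale.

We use the largest candidate that is insufficient \emph{now}, and we use it for the current observation only. This produces a single binary sequence that satisfies the null hypothesis by definition, so the standard guarantee for one test applies as it stands. This paper provides the following:
\begin{enumerate}
\item We prove \cite[Thm.~1]{tml} from one conditional expectation, one pointwise comparison, and the validity of a single test (Theorem~\ref{thm:cert}).
\item We derive \cite[Thms.~2 and~3]{tml} as one statement (Theorem~\ref{thm:deploy}). This deduction follows~\cite{tml} and is included to make the route to the control guarantee complete.
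\item We show that the same two steps apply without a grid and without an ordering of the candidates that persists over time (Proposition~\ref{prop:paths}).
\end{enumerate}
No result of~\cite{tml} is used in our proofs.

\subsection{Related Work}

Sequential tests built from nonnegative supermartingales go back to Ville~\cite{ville}; see~\cite{rw} for a modern account. The test considered here is a betting test for a bounded mean~\cite{wsr}. Its validity for a single hypothesis (Lemma~\ref{lem:single}) is standard.

For i.i.d.\ data, it is well known that a family of thresholds can be handled by analyzing one test at an unknown critical threshold. Howard and Ramdas~\cite{hr} do so for quantiles, and Xu, Karampatziakis, and Mineiro~\cite{xkm} do so for risk-controlling prediction sets. Their critical thresholds are deterministic. For dependent data, Mineiro and Howard~\cite{mh} explain why this device fails for the time-averaged conditional distribution, and the bands in~\cite{mh,hzr} pay a price for uniformity over thresholds. A certificate in~\cite{tml} concerns the minimum of the risk over time rather than its average. This is what allows us to pick a new critical threshold at every step.

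Exceedances of conditional quantiles are also a familiar tool. They form the hit sequences used in forecast evaluation~\cite{christoffersen}, and e-backtesting of quantile forecasts uses e-values that are monotone in the forecast~\cite{wwz}. Proposition~\ref{prop:paths} uses the conditional probability integral transform~\cite{rosenblatt}.

The closest work is~\cite{tml}, which contains the theorems and the only earlier proof of them that we know. The focus on a largest insufficient candidate and the comparison of products factor by factor both appear there. Our contribution is to choose that candidate separately at each step, which reduces the simultaneous guarantee to the guarantee for one hit sequence.

\section{Problem Formulation}
\label{sec:problem}

\subsection{System and Safety Filter}

We adopt the setting of~\cite{tml}. On a probability space $(\Omega,\Fc,\Prob)$ with a filtration $(\Fc_t)_{t\geq0}$, let
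\begin{equation}
x_{t+1}=f(x_t,u_t,w_t),\qquad t\in\mathbb N_0,
\label{eq:system}
\end{equation}
where $f$ is unknown and $w_t$ is a disturbance. The state $x_t$, the applied input $u_t\in\Uc$, and a nominal input $u_t^{\mathrm{nom}}$ are $\Fc_t$-measurable. We are given a model $\hat f$, a barrier function $h$, and a rate $\gamma\in(0,1]$. For a margin $c\geq0$, the filter returns an input $u_t(c)$ closest to $u_t^{\mathrm{nom}}$ among those $u\in\Uc$ with
\begin{equation}
h\bigl(\hat f(x_t,u)\bigr)-c\geq(1-\gamma)h(x_t).
\label{eq:filter}
\end{equation}
As in~\cite{tml}, such an input is assumed to be selectable whenever \eqref{eq:filter} is feasible. The controller picks an $\Fc_t$-measurable margin $c_t$ and applies $u_t=u_t(c_t)$.

\subsection{Problem Statement}

The \emph{barrier loss}
\[
Y_t:=\max\bigl\{0,\ h\bigl(\hat f(x_t,u_t)\bigr)-h(x_{t+1})\bigr\}
\]
is nonnegative and $\Fc_{t+1}$-measurable. For $c\in\R$, its exceedance indicator and \emph{exceedance risk} are
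\begin{equation}
Z_t(c):=\mathbf 1_{\{Y_t>c\}},\qquad p_t(c):=\E[Z_t(c)\mid\Fc_t].
\label{eq:risk}
\end{equation}
For $c<0$ we have $Z_t(c)=1$ and take $p_t(c)=1$. By \eqref{eq:filter}, the barrier condition $h(x_{t+1})\geq(1-\gamma)h(x_t)$ can fail only if $Y_t>c_t$. Its conditional failure probability is thus at most $p_t(c_t)$. Fix a finite set $\Gamma\subset[0,\infty)$ of candidate margins and parameters $\alpha,\alpha_0,\delta\in(0,1)$.

\begin{problem}
For the tests and controllers of~\cite{tml}, recalled below, show that with probability at least $1-\delta$ no candidate is falsely certified, and deduce that $p_t(c_t)\leq\alpha_0$ for all $t$ with the same confidence.
\end{problem}

\section{A Single Sequential Test}
\label{sec:test}

Fix a finite nonempty set of gains $\Lambda\subset(0,(1-\alpha)^{-1})$. The evidence in the first $t$ entries of a binary sequence $z=(z_0,z_1,\ldots)$ is
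\begin{equation}
\Phi_t(z):=\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}\ \prod_{s=0}^{t-1}\bigl[1+\lambda(\alpha-z_s)\bigr],
\label{eq:evidence}
\end{equation}
with $\Phi_0=1$. Each factor is positive and decreasing in $z_s$, so changing ones to zeros can only increase $\Phi_t$. The next lemma is the usual guarantee for testing that ones occur with conditional probability at least $\alpha$.

\begin{lemma}[Single Test]
\label{lem:single}
For each $s\geq0$, let $W_s\in\{0,1\}$ be $\Fc_{s+1}$-measurable with $\E[W_s\mid\Fc_s]\geq\alpha$ almost surely. Then
\[
\Prob\bigl(\exists t\geq0:\ \Phi_t(W)\geq1/\delta\bigr)\leq\delta.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:single}.
\end{proof}

\section{Margin Certification via a Single Test}
\label{sec:cert}

\subsection{Simultaneous Guarantee on a Grid}

The monitor of~\cite{tml} applies \eqref{eq:evidence} to the sequence $Z(c)=(Z_0(c),Z_1(c),\ldots)$ of each $c\in\Gamma$. The evidence for $c$ and its certification time are
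\[
E_t(c):=\Phi_t(Z(c)),\quad \tau(c):=\inf\{t\geq1:E_t(c)\geq1/\delta\},
\]
where $\inf\emptyset=\infty$. The event that no certificate is false is
\[
\mathcal G:=\Bigl\{\min_{0\leq s<\tau(c)}p_s(c)<\alpha\ \text{ for all $c\in\Gamma$ with $\tau(c)<\infty$}\Bigr\}.
\]

\begin{theorem}[{Simultaneous Certification \cite[Thm.~1]{tml}}]
\label{thm:cert}
Let $(Y_t)_{t\geq0}$ be any nonnegative process such that $Y_t$ is $\Fc_{t+1}$-measurable, for instance the barrier loss of \eqref{eq:system} under any causal controller. Then
\[
\Prob(\mathcal G)\geq1-\delta.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cert}.
\end{proof}

The proof applies Lemma~\ref{lem:single} to the exceedances $W_s=Z_s(q_s)$ of the \emph{critical margin}
\begin{equation}
q_s:=\max\bigl\{c\in\Gamma\cup\{-1\}:\ p_s(c)\geq\alpha\bigr\}.
\label{eq:critical}
\end{equation}
The value $-1$ keeps the set nonempty. The critical margin is insufficient by definition, and it is at least as large as every insufficient candidate. It appears only in the analysis, so the controller does not need to know it.

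\textbf{Comparison with the original proof.} The argument in \cite[Apps.~A and B-A]{tml} first shows that $E_t(c)$ is nondecreasing in $c$. It then proceeds as follows:
\begin{enumerate}
\item[(a)] It forms the sets $\mathcal I_t$ of candidates that were insufficient at all times up to $t$, and notes that they are nested and that their maxima $b_t$ are nonincreasing.
\item[(b)] It defines a spliced process $B_{t+1}=E_{t+1}(b_t)$, which is set to zero once $\mathcal I_t$ is empty.
\item[(c)] It proves, by cases, that $B$ is a supermartingale. This combines the one-step bound for a single test with the bound $E_t(b_t)\leq E_t(b_{t-1})$ at each splice.
\end{enumerate}
A second use of monotonicity and Ville's inequality complete that proof. Ours retains the one-step bound and Ville's inequality, which together are Lemma~\ref{lem:single}, and one use of monotonicity. Steps (a)--(c) are replaced by the definition \eqref{eq:critical} and the identity $\E[W_s\mid\Fc_s]=p_s(q_s)$. No relation between the critical margins at different times is needed.

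\begin{example}
Let $\Gamma=\{1,2,3\}$ and consider this realization:
\[
\begin{array}{c|cccc}
s&0&1&2&3\\\hline
Y_s&2.5&0.5&1.5&3.5\\
q_s&3&1&2&3\\
b_s&3&1&1&1\\\hline
W_s&0&0&0&1\\
Z_s(1)&1&0&1&1
\end{array}
\]
The spliced process has $B_1=\Phi_1(0)$ and $B_2=\Phi_2(1,0)$. Its first entry is rewritten when $b_s$ drops, which is why step (c) needs an argument. The entries of $W$ are never rewritten, and $q_s$ may move in either direction. The candidate $c=1$ is insufficient throughout, and accordingly $W_s\leq Z_s(1)$ in every column.
\end{example}

\subsection{Arbitrary Margin Sequences}

Step (c) uses that the candidates are ordered in the same way at all past times. State-dependent margins, for example, can cross and need not have this property. Our comparison involves one time step at a time and is unaffected. To treat all real margins together, fix a regular conditional distribution $\nu_s$ of $Y_s$ given $\Fc_s$ and use the version $p_s(c)=\nu_s((c,\infty))$.

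\begin{proposition}[Certification Without a Grid]
\label{prop:paths}
In the setting of Theorem~\ref{thm:cert}, there is an event of probability at least $1-\delta$ on which the following holds. For every $t\geq1$ and every $(a_0,\ldots,a_{t-1})\in\R^t$ with
\[
\Phi_t\bigl(Z_0(a_0),\ldots,Z_{t-1}(a_{t-1})\bigr)\geq1/\delta,
\]
there is an $s<t$ such that $p_s(a_s)<\alpha$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:paths}.
\end{proof}

Thus the grid may be refined after seeing the data, or replaced by margins $a_s=g(x_s,u_s)$ with $g$ fitted to the same data, at no cost in $\delta$. As in Theorem~\ref{thm:cert}, the conclusion concerns some past time only. Proposition~\ref{prop:paths} is not needed for either theorem.

\section{From Certificates to Safe Control}
\label{sec:control}

\subsection{Assumptions and Deployment Rule}

The two assumptions of~\cite{tml} supply a fallback margin and limit how much the risk can grow after a test.

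\begin{assumption}[Fallback Margin]
\label{as:fallback}
There is a known $c_{\max}>\max\Gamma$ for which \eqref{eq:filter} is always feasible, and $Y_t\leq c_{\max}$ almost surely on $\{c_t=c_{\max}\}$.
\end{assumption}

In particular, $u_t(c)$ is defined for every $c\in\Gamma$.

\begin{assumption}[Risk Increase]
\label{as:shift}
There are known constants $L_x,L_u\geq0$ and known $\Fc_t$-measurable $\Delta_t\geq0$ such that, for all $c\in\Gamma$ and integers $0\leq\sigma\leq s<\tau\leq t$,
\begin{equation}
p_t(c)\leq p_s(c)+d_t(c;\sigma,\tau)
\label{eq:shift}
\end{equation}
almost surely on $\{u_t=u_t(c)\}$, where
\[
\begin{aligned}
d_t(c;\sigma,\tau):=\Delta_t+\max_{\sigma\leq j<\tau}\bigl\{&L_x\|x_t-x_j\|\\
&+L_u\|u_t(c)-u_j\|\bigr\}.
\end{aligned}
\]
\end{assumption}

Consider finitely or countably many tests, indexed by $r$, with deterministic starting times $\sigma_r\in\mathbb N_0$ and levels $\delta_r>0$ such that $\sum_r\delta_r\leq\delta$. Test $r$ certifies $c$ at time
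\[
\tau_r(c):=\sigma_r+\inf\bigl\{n\geq1:\Phi_n\bigl((Z_{\sigma_r+j}(c))_{j\geq0}\bigr)\geq1/\delta_r\bigr\}.
\]
Let $\mathcal D_t$ consist of those $c\in\Gamma$ for which some $r$ satisfies
\begin{equation}
\tau_r(c)\leq t,\qquad d_t\bigl(c;\sigma_r,\tau_r(c)\bigr)\leq\alpha_0-\alpha.
\label{eq:deployable}
\end{equation}
The controller uses
\begin{equation}
c_t:=\min\bigl(\mathcal D_t\cup\{c_{\max}\}\bigr),\qquad u_t:=u_t(c_t).
\label{eq:rule}
\end{equation}

\subsection{Guarantee for Single and Parallel Tests}

\begin{theorem}[{Deployment \cite[Thms.~2 and~3]{tml}}]
\label{thm:deploy}
Under Assumptions~\ref{as:fallback} and~\ref{as:shift}, the system \eqref{eq:system} with the controller \eqref{eq:rule} satisfies
\[
\Prob\bigl(p_t(c_t)\leq\alpha_0\text{ for all }t\in\mathbb N_0\bigr)\geq1-\delta.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:deploy}.
\end{proof}

One test with $\sigma_1=0$ and $\delta_1=\delta$ gives \cite[Thm.~2]{tml}. To obtain \cite[Thm.~3]{tml}, fix a period $K\in\mathbb N_{>0}$ and take, for $r\geq1$,
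\[
\sigma_r=(r-1)K,\qquad \delta_r=\frac{\delta}{\kappa(r+1)\ln^2(r+1)},
\]
where $\kappa=\sum_{n\geq2}(n\ln^2n)^{-1}$.

\appendices

\section{Validity of a Single Test}
\label{app:single}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
The factor $1+\lambda(\alpha-W_s)$ is positive, bounded, and $\Fc_{s+1}$-measurable, and its conditional mean given $\Fc_s$ is at most one. Hence each product in $\Phi_t(W)$ is a nonnegative supermartingale starting at one, and so is their average. Ville's inequality~\cite{ville} states that such a process reaches $1/\delta$ with probability at most $\delta$.\footnote{For completeness, let $M$ be the process and $T$ its first time at or above $1/\delta$. Optional stopping gives $\Prob(T\leq n)/\delta\leq\E[M_{\min\{T,n\}}]\leq1$ for every $n$. Now let $n\to\infty$.}
\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{thm:cert}}
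\label{app:cert}

\begin{proof}
Let $q_s$ be the largest $c\in\Gamma\cup\{-1\}$ with $p_s(c)\geq\alpha$, and set $W_s:=\mathbf 1_{\{Y_s>q_s\}}$. Since $q_s$ is $\Fc_s$-measurable and takes finitely many values, $W_s$ is $\Fc_{s+1}$-measurable and
\[
\E[W_s\mid\Fc_s]=\sum_{c}\mathbf 1_{\{q_s=c\}}\,p_s(c)=p_s(q_s)\geq\alpha.
\]
If $\mathcal G$ fails, some $c\in\Gamma$ has $t:=\tau(c)<\infty$ and $p_s(c)\geq\alpha$ for all $s<t$. For these $s$ we have $q_s\geq c$ and thus $W_s\leq Z_s(c)$. Comparing the positive factors in \eqref{eq:evidence} gives
\[
\Phi_t(W)\geq\Phi_t(Z(c))\geq1/\delta.
\]
By Lemma~\ref{lem:single}, the probability that $\Phi_t(W)$ ever reaches $1/\delta$ is at most $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deploy}}
\label{app:deploy}

\begin{proof}
Apply Theorem~\ref{thm:cert} at level $\delta_r$ to the losses $(Y_{\sigma_r+j})_{j\geq0}$ and the filtration $(\Fc_{\sigma_r+j})_{j\geq0}$, and sum the error probabilities over $r$. With probability at least $1-\delta$, every pair $(c,r)$ with $\tau_r(c)<\infty$ then has a time $s\in[\sigma_r,\tau_r(c))$ at which $p_s(c)<\alpha$.

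Since $\{c_t=c_{\max}\}\in\Fc_t$, Assumption~\ref{as:fallback} gives $p_t(c_{\max})=0$ almost surely on this event. These identities and the inequalities \eqref{eq:shift} are countably many, so they all hold outside one null set.

Fix an outcome with all of the above properties and a time $t$. If $c_t=c_{\max}$, then $p_t(c_t)=0$. Otherwise $c:=c_t$ satisfies \eqref{eq:deployable} for some $r$. With the time $s$ belonging to $(c,r)$,
\[
p_t(c)\leq p_s(c)+d_t\bigl(c;\sigma_r,\tau_r(c)\bigr)<\alpha+(\alpha_0-\alpha)=\alpha_0.\qedhere
\]
\end{proof}

\section{Certification Without a Grid}
\label{app:paths}

\begin{proof}[Proof of Proposition~\ref{prop:paths}]
Set $W_s:=\mathbf 1_{\{p_s(Y_s)<\alpha\}}$. The function $p_s(y)$ is $\Fc_s$-measurable for each $y$ and right-continuous in $y$, so it is jointly measurable. Hence $W_s$ is $\Fc_{s+1}$-measurable and
\[
\E[W_s\mid\Fc_s]=\nu_s(J_s),\qquad J_s:=\{y\in\R:p_s(y)<\alpha\}.
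\]
Since $p_s$ is nonincreasing with limits $1$ at $-\infty$ and $0$ at $+\infty$, the set $J_s$ equals $(v,\infty)$ or $[v,\infty)$ for some real $v$. In the first case $\nu_s(J_s)=p_s(v)\geq\alpha$. In the second case $\nu_s(J_s)=\lim_{y\uparrow v}p_s(y)\geq\alpha$. By Lemma~\ref{lem:single}, the event that $\Phi_t(W)<1/\delta$ for all $t$ therefore has probability at least $1-\delta$.

On this event, take any $t$ and any $a_0,\ldots,a_{t-1}$ with $p_s(a_s)\geq\alpha$ for all $s<t$. If $W_s=1$, then $p_s(Y_s)<p_s(a_s)$, which forces $Y_s>a_s$. Thus $W_s\leq Z_s(a_s)$ for all $s<t$, and
\[
\Phi_t\bigl(Z_0(a_0),\ldots,Z_{t-1}(a_{t-1})\bigr)\leq\Phi_t(W)<1/\delta.
\]
This is the contrapositive of the claim.
\end{proof}

\end{document}
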